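# Optimal Pooled Testing Design for Prevalence Estimation with Perfect Tests and Reusable Specimens

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Bish and Bish showed that a threshold policy selects the best pool size for estimating a prevalence $p$ under a budget, provided that pools are disjoint and equally sized. We study the problem without these restrictions, so that a specimen is paid for once and may be tested repeatedly. We assume perfect tests and $p\le 1/2$, relax the integrality of the number of pools, and minimize asymptotic variance. Let $\gamma\ge1$ be the cost of a test relative to a specimen, and let $\tau=-\gamma\ln(1-p)$. The threshold policy is optimal among all single-stage designs if $\tau\ge5/4$, and among all sequential strategies if $\tau\ge60$. A condition of this kind is necessary, as retesting is strictly better if $\tau\le0.09$. As $\tau\to0$, the policy's variance exceeds the variance attainable with free tests by a fraction asymptotic to $\sqrt{2\tau}$. For the best single-stage designs, this fraction is asymptotic to $\tau\ln(1/\tau)/(\ln2)^2$.

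**Keywords:** pool design, prevalence estimation, overlapping pools, sequential testing, Fisher information.

## 1 Introduction

A surveillance program that estimates the prevalence of a disease must divide its budget between collecting specimens and testing them. Pooled testing, introduced by Dorfman [6], saves tests, but a positive pool conceals how many of its specimens are infected. Part of this information can be recovered, at no further collection cost, by placing a specimen in several pools or by retesting it. The tester therefore needs to know when such reuse is worthwhile.

The literature on optimal pool design mainly considers disjoint pools. Liu et al. [14] compare pool sizes through the asymptotic variance. Huang, Huang and Shedden [12] and Yeh, Wong and Zhou [20] optimize mixtures of pool sizes, allowing for collection costs and testing errors. Closest to our work, Nguyen, Bish and Bish [16] jointly optimize the size and number of pools. Their main theorem shows that the solution follows a threshold policy, and they propose sequential pooling as a research direction. A second stream of research evaluates particular retesting schemes [3, 5, 11, 18]. To our knowledge, neither stream determines whether the best disjoint design is optimal among *all* designs when each specimen is paid for only once.

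We address this question for perfect tests, prevalence $p\le1/2$, and a cost ratio $\gamma\ge1$. Our results are stated in terms of $\tau=-\gamma\ln(1-p)$, which is roughly the cost of a test divided by the cost of collecting one infected specimen. Theorem 1 extends the optimality of the joint threshold policy of [16] to arbitrary overlapping pools when $\tau\ge5/4$, and to arbitrary sequential strategies when $\tau\ge60$. Theorem 2 shows that both extensions fail for small $\tau$, and finds the sharp asymptotic excess variance of the best single-stage designs. We do not locate the exact transition points.

The analysis rests on two facts. In a single-stage design, the information lost on a specimen is bounded below by the product of the losses of its pools. In a sequential strategy, the amount of reuse is controlled by a quantity that also reduces the information.

Several of our tools are borrowed. We use the variance identity for the discrete Skorokhod integral [17], and the classical relation between capacity and hitting probabilities [8]. The use of Harris's inequality to bound the probability that a specimen is masked comes from the identification literature [1, 15]. The constant $(\ln2)^2$ and designs without short cycles appear in [15]. Our constructions also use Ungar's pairing procedure [19], the definite-defectives rule [2], and the idea of counting infected blocks in place of infected specimens [4].

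Section 2 formulates the models, and Section 3 states the information bounds. Section 4 gives the main results, which Section 5 applies to West Nile virus surveillance. Section 6 concludes. All proofs are in the Appendix.

## 2 Notation, Assumptions, and Models

### 2.1 Notation and Assumptions

Specimens are available in unlimited supply, and are infected independently with probability $p\in(0,1/2]$. A pool of any size tests positive if and only if it contains an infected specimen. Each test costs $c_f$ and each *distinct* specimen costs $c_v$, with $\gamma=c_f/c_v\ge1$. Put

$$q=1-p,\qquad \lambda=-\ln q,\qquad z=p/q=e^\lambda-1,\qquad \tau=\gamma\lambda .$$

A *strategy* is a finite decision tree that selects each pool, or stops, on the basis of earlier outcomes. It is *single-stage* if all its pools are fixed in advance. Let $T$ be the number of tests, $M$ the number of distinct specimens, $Y$ the sequence of outcomes, and $I$ the Fisher information about $p$ in $Y$.

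The objective is the asymptotic variance $1/I$, evaluated at a planning value of $p$. This is the Cramér–Rao bound, and for equal disjoint pools it is the objective of [16]. Randomizing among strategies averages both cost and information, so it offers no advantage.

For $x>0$, define

$$r(x)=\frac{x}{e^x-1},\qquad d(x)=x+r(x),\qquad g(x)=x\,r(x).$$

A single pool of size $m$ has information

$$I_m=\frac{g(m\lambda)}{q^2\lambda^2}=\frac{m\,\eta(m)}{pq},\qquad\text{where}\quad \eta(m)=\frac{mz}{q^{-m}-1}=\Big(\frac1m\sum_{j=0}^{m-1}e^{j\lambda}\Big)^{-1}. \tag{1}$$

Thus $\eta(m)$ is the fraction of the specimens' information that the pool retains.

### 2.2 Models for Pool Design Optimization

Each model minimizes the cost per unit of information,

$$\frac{c_f\,\mathbb ET+c_v\,\mathbb EM}{I}.$$

We denote the infimum by $V^J$ for equal disjoint pools (the joint model of [16]), by $V^O$ for all single-stage designs, and by $V^A$ for all strategies. If tests were free, the optimal value would be $V_0=c_vpq$. We have $V_0\le V^A\le V^O\le V^J$ (see Lemma 4).

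In a class with value $V$, every strategy with expected cost at most $B$ has $1/I\ge V/B$. Conversely, this bound is approached by repeating a nearly optimal strategy. As in Theorem 1 of [16], we disregard the rounding of the number of repetitions. We also take $B$ large enough not to restrict the pool size. By (1),

$$V^J=\frac{V_0}{\rho},\qquad \rho=\max_{m\in\mathbb Z^+}\frac{\eta(m)}{1+\gamma/m}. \tag{2}$$

## 3 Properties of the Asymptotic Variance Function

### 3.1 Asymptotic Variance Function for Single-stage Designs

The first result bounds the information specimen by specimen, however the pools intersect.

**Lemma 1.** For every single-stage design, there are numbers $\ell_i\in[0,1)$ such that $pq\,I\le\sum_{i=1}^M(1-\ell_i)$ and:

1. $\ell_i\ge\prod_{S\ni i}\big(1-\eta(|S|)\big)$.
2. $\ell_i\ge\delta\prod_{S\ni i}\big(1-e^{-(1-\delta)p(|S|-1)}\big)$ for every $\delta\in(0,1)$.

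The products run over the pools $S$ that contain specimen $i$.

The bound given by Part 1 is exact for disjoint pools. It shows diminishing returns from placing a specimen in further pools. Part 2 is more useful when a specimen belongs to many pools.

### 3.2 Asymptotic Variance Function for Sequential Strategies

A specimen is *cleared* once it has appeared in a negative pool. Removing cleared specimens from later pools, and omitting empty pools, preserves $I$ and $M$ and does not increase $T$. In this subsection, strategies are reduced in this way. Pools used in different tests are regarded as different, and we write $x_S=\lambda|S|$.

**Definition 1.** A pool $S$ is *redundant* at a given moment if some other pool that has already tested positive has no infected specimen outside $S$. We let $\varepsilon_S$ be the conditional probability, given the earlier outcomes, that $S$ is redundant just before it is tested.

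**Lemma 2.** Let $\Gamma(x)=r(x)(1-r(x))+g(x)/4$. Every reduced strategy satisfies

$$q^2\lambda^2 I\le\mathbb E\sum_S\big[g(x_S)-\varepsilon_S\Gamma(x_S)\big],$$

where the sum runs over the pools tested.

Redundancy thus carries an information penalty. The next result bounds the specimens saved through reuse in terms of the same probabilities. Only pools whose size nearly maximizes $g$ need to be counted.

**Definition 2.** A pool $S$ is *regular* if $1.12\le x_S\le2.16$.

**Lemma 3.** Every reduced strategy satisfies

$$\mathbb E\sum_{S\text{ regular}}x_S-\lambda\,\mathbb EM\le\mathbb E\sum_S\varepsilon_S\,h(x_S),$$

where $h(x)=46e^{-x}+\mathbf 1\{1.12\le x\le2.16\}\,\big(3.45x+7.68\,d(x)\big)$.

## 4 Pool Design Optimization

We first recall the solution for equal disjoint pools. Let $\pi_0^J(m,m+1)$ be the prevalence at which sizes $m$ and $m+1$ tie in (2), and put $\pi_0^J(0,1)=1$.

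**Proposition 1.** (From [16], Theorem 1) The maximum in (2) is attained at $m^*=m$ whenever $\pi_0^J(m,m+1)\le p\le\pi_0^J(m-1,m)$.

Our main result shows that this policy also solves the larger models when $\tau$ is large enough.

**Theorem 1.** Suppose that tests are perfect, $0<p\le1/2$, and $\gamma\ge1$.

1. If $\tau\ge5/4$, then $V^O=V^J$: disjoint pools of size $m^*$ are optimal among all single-stage designs.
2. If $\tau\ge60$, then $V^A=V^J$: they are optimal among all sequential strategies.
3. For every $\tau$, $V^J\le1.44\,V^A$.

Parts 1 and 2 are exact for integer pool sizes, including at the thresholds. They remain valid if reuse incurs a handling cost, since that cost falls only on the competing designs.

For small $\tau$, the conclusion is reversed.

**Theorem 2.** Under the assumptions of Theorem 1:

1. If $q^{m^*}>(\sqrt5-1)/2$, and in particular if $\tau\le0.09$, then $V^A<V^J$.
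2. As $\tau\to0$, uniformly in $\gamma\ge1$,

$$\frac{V^J}{V_0}=1+\sqrt{2\tau}+O(\tau),\qquad \frac{V^O}{V_0}=1+\frac{\tau\ln(1/\tau)}{(\ln2)^2}+O\big(\tau\ln\ln(1/\tau)\big).$$

Hence, for fixed costs and a sufficiently rare disease, the threshold policy can be improved without a second testing stage. Both ratios tend to one, and the improvement is in the order of the excess over $V_0$.

The robust model of [16] minimizes the largest asymptotic variance over an interval $[p_{LB},p_{UB}]$. Its solution extends in the same way.

**Corollary 1.** Let $p_{UB}\le1/2$, and evaluate $\tau$ and $m^*$ at $p_{UB}$. If $\tau\ge5/4$, then $B/(c_f+c_vm^*)$ disjoint pools of size $m^*$ minimize the largest asymptotic variance among single-stage designs of cost at most $B$. If $\tau\ge60$, they do so among all strategies whose expected cost is at most $B$ throughout the interval.

## 5 Case Study: West Nile Virus Prevalence in Mosquitoes

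The study in [16] uses $c_f=72$, $c_v=4$ and $B=8160$ dollars, so $\gamma=18$.

- **Higher prevalence.** Part 1 of Theorem 1 applies for $0.068\le p\le1/2$, which includes the planning values $0.0765$, $0.09$ and $0.15$ used there. At $p=0.09$ we have $m^*=11$. The quantity $(\gamma+m)/g(m\lambda)$ is about $49.09$ for $m=11$ and $49.21$ for $m=12$. The robust design of [16], with 68 pools of size 12, uses the whole budget. It is therefore within 0.3% of the best single-stage design.
- **Low prevalence.** Part 1 of Theorem 2 applies for $p\le0.0049$. At $p=0.003$, the lower endpoint in that study, $V^J\approx1.374V_0$. The pairing procedure in the proof of Theorem 2, with pools of size 80, achieves about $1.331V_0$.

For this assay $\tau\le18\ln2<13$, so Part 2 of Theorem 1 does not apply. Part 3 shows that no sequential strategy reduces the asymptotic variance of the threshold policy by more than 31%.

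## 6 Conclusions and Future Research Directions

With perfect tests, reusing specimens brings no benefit when a test is sufficiently expensive relative to collecting an infected specimen. It brings a strict benefit when a test is sufficiently cheap. The constants $5/4$, $60$ and $0.09$ are not claimed to be sharp, and narrowing the sequential gap between $0.09$ and $60$ is a natural next step. Testing errors, dilution, and limits on the number of aliquots per specimen also deserve study, since our low-prevalence construction uses large pools and splits each specimen many times.

## References

[1] M. Aldridge. Individual Testing Is Optimal for Nonadaptive Group Testing in the Linear Regime. *IEEE Transactions on Information Theory*, 65(4):2058–2061, 2019.

[2] M. Aldridge, L. Baldassini, and O. Johnson. Group Testing Algorithms: Bounds and Simulations. *IEEE Transactions on Information Theory*, 60(6):3671–3687, 2014.

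[3] R. Brookmeyer. Analysis of Multistage Pooling Studies of Biological Specimens for Estimating Disease Incidence and Prevalence. *Biometrics*, 55(2):608–612, 1999.

[4] N. H. Bshouty, C. A. Haddad-Zaknoon, R. Boulos, F. Moalem, J. Nada, E. Noufi, and Y. Zaknoon. Optimal Randomized Group Testing Algorithm to Determine the Number of Defectives. arXiv:2001.00441, 2020.

[5] C. L. Chen and W. H. Swallow. Using Group Testing to Estimate a Proportion, and to Test the Binomial Model. *Biometrics*, 46(4):1035–1046, 1990.

[6] R. Dorfman. The Detection of Defective Members of Large Populations. *The Annals of Mathematical Statistics*, 14(4):436–440, 1943.

[7] B. Efron and C. Stein. The Jackknife Estimate of Variance. *The Annals of Statistics*, 9(3):586–596, 1981.

[8] M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, second edition, 2011.

[9] Z. Füredi, F. Lazebnik, Á. Seress, V. A. Ustimenko, and A. J. Woldar. Graphs of Prescribed Girth and Bi-degree. *Journal of Combinatorial Theory, Series B*, 64(2):228–239, 1995.

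[10] T. E. Harris. A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[11] G. Hepworth and S. D. Walter. Estimation of Proportions by Group Testing with Retesting of Positive Groups. *Communications in Statistics–Theory and Methods*, 49(22):5587–5597, 2020.

[12] S.-H. Huang, M.-N. L. Huang, and K. Shedden. Cost Considerations for Efficient Group Testing Studies. *Statistica Sinica*, 30:285–302, 2020.

[13] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] A. Liu, C. Liu, Z. Zhang, and P. S. Albert. Optimality of Group Testing in the Presence of Misclassification. *Biometrika*, 99(1):245–251, 2012.

[15] M. Mézard and C. Toninelli. Group Testing with Random Pools: Optimal Two-Stage Algorithms. *IEEE Transactions on Information Theory*, 57(3):1736–1745, 2011.

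[16] N. T. Nguyen, E. K. Bish, and D. R. Bish. Optimal Pooled Testing Design for Prevalence Estimation under Resource Constraints. *Omega*, 105:102504, 2021.

[17] N. Privault. Stochastic Analysis of Bernoulli Processes. *Probability Surveys*, 5:435–483, 2008.

[18] M. Sobel and R. M. Elashoff. Group Testing with a New Goal, Estimation. *Biometrika*, 62(1):181–193, 1975.

[19] P. Ungar. The Cutoff Point for Group Testing. *Communications on Pure and Applied Mathematics*, 13:49–54, 1960.

[20] C.-K. Yeh, W. K. Wong, and J. Zhou. Single and Multi-objective Optimal Designs for Group Testing Experiments with a Focus on Screening for an Infectious Disease. arXiv:2508.08445, revised 2026.

## Appendix

### Appendix A: Summary of Notation

| Symbol | Meaning |
|---|---|
| $q,\ \lambda,\ z$ | $1-p$, $-\ln q$, $p/q$ |
| $\gamma,\ \tau$ | $c_f/c_v$, $\gamma\lambda$ |
| $T,\ M,\ Y,\ I$ | Number of tests, number of distinct specimens, outcomes, Fisher information |
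| $X_i,\ N_S$ | Infection indicator of specimen $i$, number of infected specimens in $S$ |
| $x_S,\ \varepsilon_S$ | Scaled size and redundancy probability of pool $S$ |
| $\nabla_j u$ | Value of $u$ with $X_j=1$ minus its value with $X_j=0$ |

### Appendix B: Supporting Results

We use the following elementary facts. The function $r$ is decreasing, and $r(x)\le2/(2+x)$. The function $d(x)=\frac x2+\frac x2\coth\frac x2$ is increasing and convex, and $d(x)\ge1+x/2$. Further,

$$(\ln g)'=\frac{2-d(x)}{x},\qquad(\ln g)''=-\frac2{x^2}+\frac1{4\sinh^2(x/2)}<0 .$$

The maximum of $g$ is attained near $1.594$ and is less than $0.648$. Since $\lambda\le\ln2<0.7$, some integer $m$ satisfies

$$1.27\le m\lambda\le1.97,\quad\text{and hence}\quad g(m\lambda)\ge\min\{g(1.27),g(1.97)\}>0.6289. \tag{3}$$

Specimen $i$ is *pivotal* if changing $X_i$ changes $Y$. Put $\xi_i=(X_i-p)/\sqrt{pq}$.

**Lemma 4.** For each specimen $i$ in a strategy, let $u_i$ be a function of the other statuses that equals one whenever $i$ is pivotal. Then

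$$pq\,I\le\sum_i\mathbb Eu_i^2+pq\sum_{i\ne j}\mathbb E[\nabla_ju_i\,\nabla_iu_j]
=\mathbb E\Big[\frac1q\sum_{i:X_i=0}u_i^2+z\!\!\sum_{\substack{i\ne j\\X_i=X_j=0}}\!\!\nabla_ju_i\,\nabla_iu_j\Big]. \tag{4}$$

Equality holds if $\sum_iu_i\xi_i$ is a function of $Y$. Moreover, $pq\,I\le\mathbb EM$.

**Lemma 5.** For $m\ge1$, define

$$c_k=c_k^{(m)}=\eta(m)\int_0^1(1-s)^k(1+zs)^{m-1-k}\,ds\qquad(k\ge0),$$

$$f_m(k)=\frac{q\lambda^2}{p}\Big[\frac{m-k}{q}\,c_k^2+z(m-k)(m-k-1)(c_k-c_{k+1})^2\Big]\qquad(0\le k\le m).$$

Let $N\sim\text{Binomial}(m,p)$ and $x=m\lambda$. Then:

1. $1=c_0\ge c_1\ge\dots\ge0$, and $f_m$ is non-increasing.
2. $\mathbb Ef_m(N)=g(x)$.
3. $\mathbb E[f_m(N)\mid N\ge1]\le g(x)-\Gamma(x)$.

### Appendix C: Proofs

Lemmas 4 and 5 are proved first, as the other proofs rely on them.

**Proof of Lemma 4:** The score of $Y$ is the conditional expectation of the score of $X$, so

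$$pq\,I=\mathbb E\Big(\mathbb E\Big[\sum_i\xi_i\,\Big|\,Y\Big]\Big)^2. \tag{5}$$

For every function $\phi$,

$$\mathbb E[\phi(Y)(1-u_i)\xi_i]=\sqrt{pq}\;\mathbb E[(1-u_i)\nabla_i\phi(Y)]=0.$$

We may therefore replace $\xi_i$ by $u_i\xi_i$ in (5). Jensen's inequality gives $pq\,I\le\mathbb E(\sum_iu_i\xi_i)^2$, with the stated case of equality.

The diagonal terms of this square have expectation $\mathbb Eu_i^2$. For $i\ne j$, averaging over $X_i$ and $X_j$ gives $\mathbb E[u_i\xi_iu_j\xi_j]=pq\,\mathbb E[\nabla_ju_i\nabla_iu_j]$. The second form in (4) follows because $u_i$ does not depend on $X_i$, and $\nabla_ju_i\nabla_iu_j$ depends on neither $X_i$ nor $X_j$.

For the last claim, let $u_i$ indicate that specimen $i$ is used. This does not depend on $X_i$. Consider statuses with $X_i=X_j=0$. If $i$ is first used no later than $j$, or if $j$ is never used, then $\nabla_ju_i=0$. Otherwise $\nabla_iu_j=0$. All cross terms vanish, leaving $\mathbb EM$. □

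**Proof of Lemma 5:**

*Part 1.* By (1), $\eta(m)(1+zs)^{m-1}$ is a probability density on $[0,1]$. Under this density, $c_k=\mathbb EW^k$, where $W=(1-s)/(1+zs)\in[0,1]$. Both $c_k$ and $c_k-c_{k+1}=\mathbb E[W^k(1-W)]$ are thus non-negative and non-increasing, which proves Part 1. Since the density is non-decreasing and $W\le1-s$, we also have $c_1\le1/2$.

*Part 2.* Integrating the derivative of $(1-s)^k(1+zs)^{m-k}$ gives

$$kc_{k-1}-(m-k)zc_k=\eta(m),\qquad1\le k\le m.$$

Apply Lemma 4 to a single pool, with $u_i=c_{N-X_i}$. By this identity, $\sum_iu_i\xi_i$ is constant on $\{N\ge1\}$, so it is a function of the outcome. Equality in (4) gives $\mathbb Ef_m(N)=q^2\lambda^2I_m=g(x)$.

*Part 3.* Since $\lambda/p=d(\lambda)\ge1+\lambda/2$ and $c_1\le1/2$,

$$f_m(0)=\frac{\lambda}{p}\,x+x(x-\lambda)(1-c_1)^2\ge x+\frac{x^2}4.$$

By Part 2,

$$\mathbb E[f_m(N)\mid N\ge1]=g(x)-\frac{f_m(0)-g(x)}{e^x-1}\le g(x)-r(x)-\frac{g(x)}4+r(x)^2.\qquad\square$$

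**Proof of Lemma 1:** Introduce an auxiliary Markov process in which each status is independently resampled from Bernoulli($p$) at rate one. Let $\mathcal L$ be its generator, and let $\zeta$ be an independent exponential time with mean one.

For $i\in S$, let $F_{i,S}$ be the set of states in which $S\setminus\{i\}$ has no infected specimen. Let $u_i(X)$ be the probability that the process started at $X$ visits $F_i=\bigcup_{S\ni i}F_{i,S}$ by time $\zeta$. This function does not depend on $X_i$, and equals one whenever $i$ is pivotal.

We have $u_i=1$ on $F_i$. Conditioning on the first transition gives $u_i=\mathcal Lu_i$ outside $F_i$. Hence $\mathbb E[(1-u_i)(u_i-\mathcal Lu_i)]=0$. Since $\mathbb E\mathcal Lu_i=0$, this reads

$$\mathbb Eu_i=\mathbb Eu_i^2-\mathbb E[u_i\mathcal Lu_i]=\mathbb Eu_i^2+pq\sum_j\mathbb E(\nabla_ju_i)^2 .$$

Applying $ab\le(a^2+b^2)/2$ to the cross terms in (4), we obtain $pq\,I\le\sum_i\mathbb Eu_i$. Put $\ell_i=1-\mathbb Eu_i$. This is the probability that the stationary process avoids every $F_{i,S}$ up to time $\zeta$.

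*Part 1.* We first compute the probability of visiting one set $F=F_{i,S}$, where $|S|=m$. Let $G(X)$ be the expected time spent in $F$ before $\zeta$, starting from $X$. Stationarity gives $\mathbb EG=q^{m-1}$. On $F$, the function $G$ has the constant value

$$\int_0^\infty e^{-t}(q+pe^{-t})^{m-1}dt=\frac{q^{m-1}}{\eta(m)}.$$

By the strong Markov property, the stationary process visits $F$ by time $\zeta$ with probability $\eta(m)$.

Now construct the process from four independent ingredients: the initial statuses, Poisson clocks of rate $p$ that set a status to one, Poisson clocks of rate $q$ that set it to zero, and $\zeta$. Avoiding $F_{i,S}$ up to time $\zeta$ is an increasing event in the first two ingredients, and a decreasing event in the last two.

Harris's inequality states that bounded increasing functions of independent real random variables are non-negatively correlated [10]. The same holds for bounded increasing functions of a Poisson process [13, Theorem 20.4]. Applying these inequalities to one ingredient at a time, we find that the probability of avoiding all the sets $F_{i,S}$ is at least the product of the separate probabilities $1-\eta(|S|)$.

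*Part 2.* Let $t=-\ln(1-\delta)$, so that $\mathbb P(\zeta\le t)=\delta$. Independently of $\zeta$ and of one another, specimens are infected at time zero and not resampled by time $t$ with probability $(1-\delta)p$. If $\zeta\le t$ and every $S\setminus\{i\}$ with $S\ni i$ contains such a specimen, then $F_i$ is avoided. Harris's inequality and $1-y\le e^{-y}$ give the bound. □

**Proof of Lemma 2:** For statuses with $X_i=0$, let $u_i$ be the maximum of $c^{(|S|)}_{N_S}$ over the tested pools $S$ that contain $i$, or zero if there are none. Extend $u_i$ so that it does not depend on $X_i$. A pivotal uninfected specimen lies in a negative pool, and so has $u_i=c_0=1$. Thus Lemma 4 applies.

Fix statuses with $X_i=X_j=0$, where $i\neq j$. We claim that

$$\nabla_ju_i\,\nabla_iu_j\le\sum_{S\ni i,j}\big(c^{(|S|)}_{N_S}-c^{(|S|)}_{N_S+1}\big)^2, \tag{6}$$

where the sum is over the pools tested under these statuses.

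*Case 1. No negative pool contains $i$ or $j$.* Infecting either specimen leaves all outcomes unchanged. It raises $N_S$ by one in the pools that contain that specimen. Each factor on the left of (6) is therefore at most $\max_{S\ni i,j}(c^{(|S|)}_{N_S}-c^{(|S|)}_{N_S+1})$ in absolute value, and is zero if there is no such pool.

*Case 2. The first negative pool that meets $\{i,j\}$ contains only one of them, say $i$.* If $j$ is infected, this pool is still tested and still negative. Hence $\nabla_ju_i=0$.

*Case 3. The first such pool $S$ contains both.* If either specimen is infected, $S$ is still tested, now with $N_S=1$. Both factors lie in $[c^{(|S|)}_1-1,\,0]$, so their product is at most the term for $S$.

This proves (6). We also have $u_i^2\le\sum_{S\ni i}(c_{N_S}^{(|S|)})^2$ when $X_i=0$. Substituting both bounds into (4) gives

$$q^2\lambda^2I\le\mathbb E\sum_Sf_{|S|}(N_S). \tag{7}$$

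Given the outcomes preceding $S$, the uncleared statuses are independent Bernoulli($p$) variables, conditioned on every earlier positive pool containing an infected specimen. Condition further on the statuses outside $S$. These determine whether $S$ is redundant. Write $m=|S|$.

If $S$ is not redundant, its statuses are unconstrained, and $f_m(N_S)$ has conditional mean $g(x_S)$.

If $S$ is redundant, its infected subset is conditioned to lie in a family that is closed under taking supersets and excludes the empty set. The fraction of $k$-subsets belonging to such a family is non-decreasing in $k$, as one sees by adding elements in a uniformly random order. The law of $N_S$ is therefore the binomial law conditioned on $N\ge1$, reweighted by a non-decreasing function. Since $f_m$ is non-increasing, Lemma 5 bounds its conditional mean by $g(x_S)-\Gamma(x_S)$. Substitution into (7) completes the proof. □

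**Proof of Lemma 3:** Put $\bar x=2.16$ and

$$Q=\mathbb E\sum_{A\text{ regular}}x_A\,\mathbf 1\{A\text{ is redundant when testing ends}\}.$$

In both steps below, we fix a node of the tree with pool $S$. We write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given the outcomes leading to that node.

*a. Bounding reuse in terms of $Q$.* Suppose that $S$ is regular. Call $i\in S$ *reused* if it belongs to an earlier regular pool, and let $A(i)$ be the latest such pool. This pool is positive, because $i$ is uncleared. Let $k_S$ be the number of reused specimens in $S$. Along every path of the tree,

$$\sum_{S\text{ regular}}|S|-M\le\sum_{S\text{ regular}}k_S. \tag{8}$$

For reused $i$, let $R_i$ be the event that $A(i)$ is redundant just before $S$ is tested. At this node, $R_i$ depends only on the statuses outside $A(i)$. Condition on these statuses, and suppose that $R_i$ fails. The uncleared specimens of $A(i)$, say $a$ in number, are then constrained only to include an infected one. So $i$ is the only infected one with probability

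$$\frac{z}{q^{-a}-1}\ge\frac{\lambda}{e^{\bar x}-1}.$$

Let $G_i$ be the event that $R_i$ fails and $i$ is the only infected specimen of $A(i)$. On $G_i$, the pool $S$ is redundant and $N_S=1+N_{S\setminus A(i)}$. At most $N_S$ of the events $G_i$ occur together. Consequently,

$$\varepsilon_S\ge\sum_{i}\mathbb E'\frac{\mathbf 1_{G_i}}{1+N_{S\setminus A(i)}}\ge\frac{\lambda}{e^{\bar x}-1}\sum_{i}\mathbb E'\frac{1-\mathbf 1_{R_i}}{1+N_S}, \tag{9}$$

where the sums are over reused specimens.

Given that $S$ is not redundant, $N_S$ is binomial, and is stochastically smaller than a Poisson variable $N'$ with mean $x_S$. As $\mathbb E[1/(1+N')]=1/d(x_S)$, each expectation in the last sum of (9) is at least $(1-\varepsilon_S)/d(x_S)-\mathbb P'(R_i)$. Rearranging, and using $\lambda k_S\le x_S$, gives

$$\lambda k_S\le\varepsilon_S\big[x_S+(e^{\bar x}-1)d(x_S)\big]+d(\bar x)\,\lambda\sum_i\mathbb P'(R_i).$$

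Along a path, each pair $(i,A(i))$ arises for at most one $S$, and a redundant pool stays redundant. Summing over nodes, weighted by their probabilities, we obtain

$$\lambda\,\mathbb E\sum_{S\text{ regular}}k_S\le\mathbb E\sum_{S\text{ regular}}\varepsilon_S\big[x_S+(e^{\bar x}-1)d(x_S)\big]+d(\bar x)\,Q. \tag{10}$$

*b. Bounding $Q$.* Now let $S$ have any size. Let $A$ be an earlier regular positive pool, with $a$ uncleared specimens. Let $D_A$ be the event that every other earlier positive pool has an infected specimen outside $A\cup S$. Define

$$E_A=D_A\cap\{N_{A\cap S}\ge1,\ N_{A\setminus S}=0\},\qquad F_A=D_A\cap\{N_{A\cap S}\ge1,\ N_{S\setminus A}=0\}.$$

Given $D_A$, the uncleared statuses in $A\cup S$ are constrained only by $N_A\ge1$. Hence

$$\mathbb P'(F_A)=q^{|S|-a}\,\mathbb P'(E_A)\le e^{\bar x-x_S}\,\mathbb P'(E_A).$$

On $E_A$, the pool $A$ is the only earlier positive pool with no infected specimen outside $S$. The events $E_A$ are therefore disjoint, and each makes $S$ redundant. Thus $\sum_A\mathbb P'(F_A)\le e^{\bar x-x_S}\varepsilon_S$.

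Suppose that $A$ first becomes redundant through the test of $S$. Then $S$ is positive and $N_{S\setminus A}=0$. Every other earlier positive pool has an infected specimen outside $A$, and hence outside $A\cup S$. So $F_A$ occurs.

A pool counted in $Q$ either is redundant when tested, or first becomes redundant in this way. Therefore

$$Q\le\mathbb E\sum_S\varepsilon_S\big[x_S\mathbf 1\{S\text{ regular}\}+\bar xe^{\bar x-x_S}\big]. \tag{11}$$

Combine (8), (10) and (11), and use $e^{\bar x}-1<7.68$, $d(\bar x)<2.45$ and $d(\bar x)\,\bar xe^{\bar x}<46$. □

**Proof of Theorem 1:**

*Part 1.* Let $\theta=\rho\gamma/\max_m\{m\eta(m)\}$. By (2), $0<\theta<1$.

*a. Proof that $(1-\theta)^2\le\rho$ implies $V^O=V^J$.* Suppose that a specimen lies in pools of sizes $m_1,\dots,m_L$, and put $\eta_t=\eta(m_t)$. We claim that

$$1-\prod_t(1-\eta_t)\le\rho+\sum_t\frac{\rho\gamma}{m_t}. \tag{12}$$

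The definitions of $\theta$ and $\rho$ give $\theta\eta_t\le\rho\gamma/m_t$ and $\eta_t\le\rho+\rho\gamma/m_t$.

If some $\eta_t$, say $\eta_1$, is at least $1-\theta$, then the left side of (12) is at most $\eta_1+\theta\sum_{t>1}\eta_t$, and (12) follows.

Otherwise, consider $1-\prod_t(1-\eta_t)-\theta\sum_t\eta_t$ on $[0,1-\theta]^L$. It is affine in each coordinate, so its maximum is at a vertex. At a vertex with $j$ non-zero coordinates, it equals $1-\theta^j-j\theta(1-\theta)$. The increment from $j$ to $j+1$ is $(1-\theta)(\theta^j-\theta)$, so the maximum is attained at $j=1$. It equals $(1-\theta)^2\le\rho$, which again gives (12).

Summing (12) over specimens and applying Lemma 1 yields $pq\,I\le\rho(M+\gamma T)$. By (2), $V^O=V^J$.

*b. Proof that $\tau\ge5/4$ implies $(1-\theta)^2\le\rho$.* For any $m$, with $x=m\lambda$, (1) and (2) give

$$\rho\ge\Big(1+\frac\lambda2\Big)\frac{g(x)}{\tau+x},\qquad\theta\ge\frac{\tau}{\tau+x}\cdot\frac{g(x)}{\max_kg(k\lambda)}. \tag{13}$$

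If $\tau\ge5$, choose $m$ to maximize $g(m\lambda)$. Since $g(2)<0.627$, (3) implies $x<2$. Thus $e^x-1-x<5\le\tau$, and

$$(1-\theta)^2\le\frac{x^2}{(\tau+x)^2}\le\frac{g(x)}{\tau+x}\le\rho.$$

If $5/4\le\tau\le5$, let $x=0.9+s$ be the least multiple of $\lambda$ that is at least $0.9$. Then $s\le\lambda$. Also $s\le0.49$, because $x<1.35$ if $\lambda\le0.45$, and $x=2\lambda<1.39$ otherwise. Log-concavity, with $g(0.9)>0.5549$ and $g(1.39)>0.6408$, gives

$$g(x)\ge0.5549\,e^{0.29s}\ge0.554+0.16s,\qquad1-\frac{g(x)}{0.648}\le0.146-0.24s.$$

By (13), it suffices to show that

$$\big[\tau(0.146-0.24s)+0.9+s\big]^2\le(0.554+0.16s)(1+s/2)(\tau+0.9+s).$$

The left side is convex in $\tau$ and the right side is affine, so we need only check the endpoints. At $\tau=5$, the left side is below $2.66$ and the right side exceeds $3.26$. At $\tau=5/4$, the right side minus the left side is at least $0.019-0.022s>0$.

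*Part 2.* Let $b=\max_m g(m\lambda)/(\tau+m\lambda)$. By (1), $V^J=c_vq^2\lambda/b$. We must therefore show that every reduced strategy satisfies $q^2\lambda^2I\le b(\tau\,\mathbb ET+\lambda\,\mathbb EM)$. By Lemmas 2 and 3, the left side minus the right side is at most $\mathbb E\sum_S\Psi(x_S,\varepsilon_S)$, where

$$\Psi(x,\varepsilon)=g(x)-b\tau-bx\,\mathbf 1\{1.12\le x\le2.16\}-\varepsilon\big[\Gamma(x)-b\,h(x)\big].$$

We show that every term is non-positive. Since $\tau\ge60$, (3) gives

$$b\le\frac{0.648}{60}=0.0108,\qquad b\tau\ge0.6289\cdot\frac{60}{61.97}>0.6089.$$

We also use $0.607<g(1.12)<g(2.16)<0.6083$.

*Case 1. The pool is regular.* The definition of $b$ gives $g(x)\le b\tau+bx$. On the regular range, $0.281\le r(x)\le0.543$, so $\Gamma(x)\ge0.202+0.607/4>0.353$. On the same range, $h$ is convex and is below $32$ at both endpoints. Thus $b\,h(x)<0.346$, and $\Psi\le0$.

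*Case 2. The pool is not regular, and $x\ge0.6$.* Here $g(x)<0.6083<b\tau$ and $b\,h(x)\le e^{-x}/2$. The function $e^x\Gamma(x)=d(x)(1-r(x)+x/4)$ is increasing, and exceeds $0.55$ at $x=0.6$. Hence $\Psi\le0$.

*Case 3. $x<0.6$.* As in Case 2, $\Psi(x,0)<0$. Using $r(x)\le2/(2+x)$,

$$g(x)-\Gamma(x)\le r(x)\big(x+r(x)-1\big)\le\frac{2x(1+x)}{(2+x)^2}\le\frac x2.$$

So $\Psi(x,1)\le(x+e^{-x})/2-b\tau<0.575-0.6089<0$. Since $\Psi$ is affine in $\varepsilon$, the claim follows.

*Part 3.* Lemmas 2 and 4 give $q^2\lambda^2I\le0.648\,\mathbb ET$ and $pq\,I\le\mathbb EM$. Hence

$$V^A\ge\frac{c_fq^2\lambda^2}{0.648}+c_vpq,\qquad\text{while}\qquad V^J\le\frac{c_fq^2\lambda^2}{g(m\lambda)}+\frac{c_vpq}{\eta(m)}\quad\text{for every }m.$$

Take the least $m$ with $m\lambda\ge0.63$. Then $m\lambda<1.33$, so $g(m\lambda)\ge g(0.63)>0.45=0.648/1.44$. By (1) and convexity, $1/\eta(m)\le(1+e^{0.63})/2<1.44$. □

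**Proof of Theorem 2:**

*Part 1.* Take two disjoint pools of size $m^*$, and put $w=q^{m^*}$. Following Ungar [19], test their union. If it is positive, test the first pool. If that is also positive, test the second. This determines the outcomes of both pools, and the expected number of tests is

$$w^2+2w(1-w)+3(1-w)=3-w-w^2.$$

This is less than two when $w>(\sqrt5-1)/2$. The information and the number of specimens are unchanged, so $V^A<V^J$.

Now let $\tau\le0.09$. The size $m^*$ minimizes $(\tau+x)/g(x)$ over $x=m\lambda$. This function has a positive derivative when $x(d(x)-1)>(2-d(x))\tau$. Since $d(x)\ge1+x/2$, it suffices that $x^2>(2-x)\tau$, which holds for $x\ge0.39$. As $\lambda\le\tau$, we get $m^*\lambda<0.39+\lambda\le0.48$. Thus $w>e^{-0.48}>(\sqrt5-1)/2$.

*Part 2.* Put $\Lambda=\ln(1/\tau)$. Since $p\le\lambda\le\tau$, all implied constants below are absolute.

*a. Disjoint pools.* By (1), for every $m$,

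$$\frac{1+\gamma/m}{\eta(m)}\ge1+\frac\gamma m+\frac{(m-1)\lambda}2\ge1+\sqrt{2\tau}-\frac\tau2.$$

For $m=\lceil\sqrt{2\gamma/\lambda}\,\rceil$, we have $m\lambda=\sqrt{2\tau}+O(\tau)$ and $1/\eta(m)=1+m\lambda/2+O(\tau)$. This gives the matching upper bound.

*b. Lower bound on $V^O$.* Let $K_i=\gamma\sum_{S\ni i}1/|S|$, so that $\sum_iK_i=\gamma T$. By Lemma 1,

$$\frac{M+\gamma T}{pq\,I}\ge\min_i\frac{1+K_i}{1-\ell_i}\ge1+\min_i(K_i+\ell_i).$$

As $1/(\ln2)^2<3$, we need only consider a specimen with $K_i\le3\tau\Lambda$ and $\ell_i\le3\tau\Lambda$. All its pools have size at least $1/(3\tau\Lambda)$. Take $\delta=1/\Lambda$ and $w_S=(1-\delta)p(|S|-1)$. Then

$$\sum_{S\ni i}\frac1{w_S}=\frac{K_i}{\tau}\big(1+O(1/\Lambda)\big)=\frac{K_i}\tau+O(1).$$

The standard inequality $\ln y\,\ln(1-y)\le(\ln2)^2$ for $0<y<1$ gives $1-e^{-w}\ge e^{-(\ln2)^2/w}$. By Part 2 of Lemma 1,

$$3\tau\Lambda\ge\ell_i\ge\Lambda^{-1}\exp\big(-(\ln2)^2K_i/\tau-O(1)\big).$$

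Therefore $K_i\ge\tau(\Lambda-2\ln\Lambda-O(1))/(\ln2)^2$, as required.

*c. Upper bound on $V^O$: the design.* Group specimens into disjoint blocks of size $k=\lceil\gamma\rceil$, and put $y=k\lambda\in[\tau,2\tau]$. A block is *infected* if it contains an infected specimen, which has probability $\pi=1-e^{-y}$. Let

$$s=\lfloor(\ln2)/y\rfloor,\qquad L=\lceil\log_2(\Lambda^6/\tau)\rceil.$$

Finite bipartite graphs with any two prescribed degrees, each at least two, and with arbitrarily large girth exist [9]. We can thus place each of some number $\nu$ of blocks in $L$ pools, with $s$ blocks per pool, so that the block–pool graph has girth at least ten. Then $M=\nu k$ and

$$\frac{\gamma T}{M}=\frac{\tau L}{sy}=\frac{\tau\Lambda}{(\ln2)^2}+O(\tau\ln\Lambda).$$

Let $N$ be the total number of infected specimens. By (5), $pq\,I=M-\mathbb E\operatorname{Var}(N\mid Y)/(pq)$. Since $Mpq$ is of order $\nu\tau$, it suffices to prove that

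$$\mathbb E\operatorname{Var}(N\mid Y)=O(\nu\tau^2). \tag{14}$$

Call a block *open* if all its pools are positive. Every infected block is open. Let $\widehat N$ count the open blocks that are the only open block in some pool. This count is a function of $Y$, and each such block is infected. The number of infected blocks is therefore $\widehat N+Z$, where $Z$ counts the infected blocks each of whose pools contains another open block.

The difference $N-\widehat N-Z$ is a sum of $\nu$ independent copies of $(K-1)^+$, where $K\sim\text{Binomial}(k,p)$. Its variance is at most $\nu\,\mathbb E[K(K-1)]\le\nu y^2$. Thus

$$\mathbb E\operatorname{Var}(N\mid Y)\le\operatorname{Var}(N-\widehat N)\le2\nu y^2+2\operatorname{Var}Z.$$

*d. Upper bound on $V^O$: the variance of $Z$.* Call a block a *suspect* in one of its pools if it is infected, or if each of its other pools contains a different infected block. An open block is a suspect in all its pools. Since $(1-\pi)^{s-1}\ge1/2$, the girth condition shows that the second alternative has probability at most $2^{1-L}$. Note that $s2^{1-L}\le2\Lambda^{-6}$.

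The ball of radius four about any vertex is a tree. This has two consequences.

First, fix a block $i$. The $L$ events that a given pool of $i$ contains another suspect are independent of each other and of the status of $i$. Each has probability at most $1/2+2\Lambda^{-6}$. Hence

$$\mathbb EZ\le\nu\pi\big(1/2+2\Lambda^{-6}\big)^L=O(\nu\tau^2\Lambda^{-6}).$$

Second, the number of suspects in a pool is binomial, with mean at most $\ln2+2\Lambda^{-6}\le1$. So a pool contains at least $\Lambda$ open blocks with probability at most $1/\lceil\Lambda\rceil!$.

The count $Z$ is non-decreasing in the block statuses. For an infected block $j$, let $Z_j$ be the decrease in $Z$ when $j$ is made uninfected. The Efron–Stein inequality [7] bounds the variance of a function of independent variables by the sum of its expected conditional variances in each variable. Here it gives

$$\operatorname{Var}Z\le\mathbb E\sum_{j\text{ infected}}Z_j^2.$$

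That a block is counted in $Z$ is certified by at most $1+L^2$ infected blocks. These are the block itself and, for one other open block in each of its pools, an infected member of each pool of that open block. Hence $\sum_jZ_j\le(1+L^2)Z$.

If block $i\ne j$ ceases to be counted when $j$ is made uninfected, then some open block sharing a pool with $i$ ceases to be open. That block lies in a pool of $j$. Hence $Z_j\le(Ls)^2$ always. Moreover, $Z_j\le(L\Lambda)^2$ unless one of the at most $L^2s$ pools within distance three of $j$ contains at least $\Lambda$ open blocks. It follows that

$$\operatorname{Var}Z\le(L\Lambda)^2(1+L^2)\,\mathbb EZ+\frac{\nu(Ls)^4L^2s}{\lceil\Lambda\rceil!}=O(\nu\tau^2),$$

because $L=O(\Lambda)$, $s\le1/\tau$, and $\lceil\Lambda\rceil!$ grows faster than every power of $1/\tau$. This proves (14). □

**Proof of Corollary 1:** By Theorem 1, every competing design has asymptotic variance at least $V^J/B$ at $p_{UB}$, where $V^J$ is evaluated at $p_{UB}$. The stated design attains this value there. The asymptotic variance of $n$ disjoint pools of size $m$ is $(q^{2-m}-q^2)/(nm^2)$, which is non-decreasing in $p$ on $(0,1/2]$. Its largest value over the interval is therefore attained at $p_{UB}$. □
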